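# How Many Facts Does Fact-Free Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eilat studies a decision maker who seeks an accurate regression under a budget on the cost $\sum_j\varphi(b_j)$ of its coefficients. The task is easy if $\varphi$ is convex, and NP-hard if $\varphi$ is concave and nonlinear or jumps at zero. We ask which costs remain hard when the variables are many but the observations are few, or more generally when the knowledgebase has small rank $d$. For symmetric, monotone, lower semicontinuous, semi-algebraic costs, we answer in terms of the set $K\subseteq[0,\infty]$ on which $\varphi$ touches its convex envelope. If $K$ is a bounded interval, the problem can be solved to any prescribed number of digits in time $L^{O(d)}$, where $L$ is the input length. Under the Exponential Time Hypothesis this exponent has the best possible order. If $K$ is not an interval, the problem is NP-hard with ten observations and rank four, provided that the graph of $\varphi$ does not contain two separate segments of one line. The only other case is convexity. For centered data of fixed rank, every cost in the class has a fully polynomial approximation scheme.

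## 1. Introduction

Aragones, Gilboa, Postlewaite and Schmeidler (2005, henceforth AGPS) explain how a person can be surprised by a pattern in data she already has. Finding a few variables that attain a given $R^2$ is NP-hard, so a good regression may go unnoticed until someone points to it. They call this fact-free learning. Eilat (n.d.) replaces the number of variables by a general additive cost $\sum_j\varphi(b_j)$. Convex costs turn out to be easy. Nonlinear concave costs, and costs with a jump at zero, turn out to be hard.

These reductions, like the stronger ones of Chen et al. (2017), let the number of observations grow with the instance. Many knowledgebases look different. An economist may have a dozen financial crises, each described by thousands of indicators, or many observations driven by a few factors. For which costs does the computational explanation of fact-free learning survive when there are only a few independent facts?

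The answer does not follow the line between convex and concave. Let $K$ be the set of points of $[0,\infty]$ at which $\varphi$ meets its convex envelope, and let $d$ be the rank of the knowledgebase. For the semi-algebraic costs specified in Section 2 there are three cases.

(I) If $K=[0,\infty]$, the cost is convex and the problem is easy at every rank, as Eilat showed.

(II) If $K$ is a bounded interval, the problem can be solved to any number of digits in time $L^{O(d)}$, where $L$ is the input length. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(d)L^{o(d)}$ for any function $f$.

(III) If $K$ is not an interval, and the graph of $\varphi$ does not contain two separate segments of one line, the problem is NP-hard already at rank four.

All nonlinear concave costs in our class belong to (II). All nonconvex costs that grow faster than linearly have a disconnected $K$. So adding a ridge term $\lambda x^2$ to the cost $|x|^{1/2}$, which one might expect to help, turns a problem that is polynomial at each fixed rank into one that is NP-hard at rank two.

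The reason is as follows. Two contact points separated by a gap give the decision maker a binary choice that is free at the margin, and she can face this choice once for every variable. When $K$ is an interval, a coefficient that lands well outside it pays an overhead. We show that some optimal regression pays this overhead only $O(d)$ times.

Section 2 sets up the problem and reviews related work. Section 3 states the results and Section 4 discusses them. Appendix A contains the proofs, and Appendix B lists the standard tools they use.

## 2. Framework

The knowledgebase is a rational $n\times m$ matrix $\Pi$ with columns $X_1,\dots,X_m$ and rank $d\ge1$. In particular $d\le n$. The variable to be explained is a nonconstant $Y\in\mathbb Q^n$. A regularity $b\in\mathbb R^m$ has accuracy and cost

$$R^2(b)=1-\frac{\|Y-\Pi b\|^2}{\sum_i(y_i-\bar y)^2},\qquad \Theta(b)=\sum_{j=1}^m\varphi(b_j).$$

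Following Eilat, let $\Gamma$ be the set of pairs $(r,c)$ for which some $b$ has $R^2(b)\ge r$ and $\Theta(b)\le c$. We call such a $b$ a *witness*.

The function $\varphi:\mathbb R\to\mathbb R_+$ is fixed, and all implied constants may depend on it. We assume throughout:

**A-1.** $\varphi$ is symmetric, non-decreasing on $[0,\infty)$ and lower semicontinuous, and $\varphi(0)=0$.

**A-2.** $\varphi$ is semi-algebraic: its graph is described by finitely many polynomial equations and inequalities with rational coefficients.

Jumps are allowed. The class includes subset selection, the Lasso, ridge, bridge costs with rational exponent, SCAD and MCP with rational parameters, and sums of these.

Optimal coefficients are usually irrational, so we allow a tolerance $\varepsilon\in(0,1]$. It is written in binary and counted in the input length $L$.

**Problem 1 (Search).** *Given $Y,\Pi$ and rational $r\in[0,1]$, $c\ge0$, $\varepsilon$, either find a rational $b$ with $R^2(b)\ge r-\varepsilon$ and $\Theta(b)\le c+\varepsilon$, or report correctly that $(r,c)\notin\Gamma$.*

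**Problem 2 (Gap).** *Given the same data, distinguish $(r,c)\in\Gamma$ from $(r-\varepsilon,c+\varepsilon)\notin\Gamma$.*

Our algorithms solve Search, and our lower bounds hold for Gap. Hardness of Gap implies hardness of Search and of exact membership in $\Gamma$, which is Eilat's problem *Feasibility*.

Let $\psi$ be the largest convex function below $\varphi$. The **contact set** $K\subseteq[0,\infty]$ consists of the finite $x\ge0$ with $\varphi(x)=\psi(x)$, together with $\infty$ if $\varphi(x)-\psi(x)\to0$ as $x\to\infty$. It is closed and contains $0$.

Several parts of the picture are known. For concave costs some optimal regression has at most $d$ nonzero coefficients, so supports can be enumerated; see Ge, Jiang and Ye (2011) for bridge costs. For subset selection, Har-Peled, Indyk and Mahabadi (2018) derive lower bounds from $k$-SUM, and our proof of Theorem 1(ii) extends that idea. Ağralı and Geunes (2009) and Fravel, Hildebrand and Travis (2022) study S-shaped objectives under one linear constraint.

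For general nonconvex costs, the Shapley–Folkman lemma shows that convexification loses little when there are few constraints (Aubin and Ekeland 1976; Udell and Boyd 2016). Askari, d'Aspremont and El Ghaoui (2022) apply it to low-rank sparse regression. These results leave an additive gap that does not shrink with running time. Our question is when that gap can be closed efficiently.

The closest hardness result is due to Yi and Li (2026), who prove that sparse ridge regression is NP-hard at every fixed rank $d\ge2$. It is the counterpart of Theorem 2 for the cost $\mathbf 1_{x\ne0}+\lambda x^2$, and we claim no novelty for that example. We know of no earlier classification of cost functions at fixed rank.

## 3. Computational Complexity Results

If $K=[0,\infty]$, then $\varphi$ is convex and the ellipsoid method solves Search in polynomial time (Eilat, Proposition 5). We turn to the other intervals.

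**Theorem 1.** *Let $\varphi$ satisfy A-1 and A-2, with $K=[0,a]$ for some $0\le a<\infty$.*

*(i) Search can be solved in time $L^{O(d)}$.*

*(ii) For every fixed rational $r\in(0,1]$, Gap is NP-hard when $d$ is unrestricted. Under ETH it has no algorithm with running time $f(d)L^{o(d)}$, for any $f$.*

The theorem covers every nonlinear concave cost in the class, and every nonzero cost with $\varphi(x)=o(x)$. Part (i) cannot be obtained by enumerating small supports. For $\varphi(x)=\min(x^2,1)$, for example, all $m$ coefficients of the optimal regression may be nonzero.

For disconnected contact sets we use a general position condition.

**G.** No line contains two disjoint maximal segments of the graph of $\varphi$ over $[0,\infty)$.

All the named costs above satisfy G.

**Theorem 2.** *Let $\varphi$ satisfy A-1, A-2 and G, and suppose that $K$ is not an interval. For every fixed rational $r\in(0,1]$, Gap is NP-hard on instances with at most ten observations, rank at most four, and all variables of mean zero. More precisely:*

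*(a) If $K\setminus\{\infty\}$ is not an interval, rank three suffices. If in addition the graph of $\varphi$ contains no segment, rank two suffices.*

*(b) If $K=[0,a]\cup\{\infty\}$ with $a<\infty$, rank four suffices and G is not needed.*

Part (a) applies to every nonconvex cost satisfying G with $\varphi(x)/x\to\infty$; see Lemma A.1(b). Together, the two theorems give the classification.

**Corollary 3.** *Let $\varphi$ satisfy A-1, A-2 and G, and assume $P\ne NP$. Search is polynomial for every fixed rank, or for every fixed number of observations, if and only if $K$ is an interval. It is polynomial without such a restriction if and only if $\varphi$ is convex.*

| Cost | $K$ | At fixed rank |
|---|---|---|
| $\mathbf 1_{x\ne0}$, $\ \lvert x\rvert^{1/2}$, SCAD, MCP | $\{0\}$ | polynomial |
| $\min(x^2,1)$, $\ x^2/(1+x^2)$ | $\{0\}$ | polynomial |
| $\lvert x\rvert+\lvert x\rvert/(1+\lvert x\rvert)$ | $\{0\}$ | polynomial |
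| $\lvert x\rvert+\lvert x\rvert/(1+x^2)$ | $\{0,\infty\}$ | NP-hard at rank 4 |
| $\lvert x\rvert^{1/2}+\lambda x^2$, $\ \lambda>0$ | $\{0\}\cup[x_0,\infty]$ | NP-hard at rank 2 |

The reductions behind Theorem 2 use exponentially small tolerances. The next result shows that this is unavoidable unless $P=NP$.

**Proposition 4.** *Let $\varphi$ satisfy A-1 and A-2. If $Y$ has mean zero, Search can be solved in time $(L/\varepsilon)^{O(d)}$.*

## 4. Discussion

The argument of AGPS is about decision makers who prefer few coefficients. Theorem 1 shows that, for the concave costs in our class, its force depends on the number of independent facts. A long list of candidate variables is not enough.

Consider instead a decision maker who dislikes both using a variable at all and leaning heavily on any one variable. Her cost is concave near zero and grows quickly far from it. Theorem 2 shows that a handful of observations can then conceal her best regularity. Proposition 4 limits the size of the surprise: with few facts, she can come within $\varepsilon$ of any feasible accuracy–cost pair in time polynomial in $L$ and $1/\varepsilon$.

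Two questions remain open. We do not classify all the costs that have a disconnected $K$ and violate G, such as $|x|$ plus a small bump supported on $2\le|x|\le3$. We also do not claim that the ranks in Theorem 2 are the smallest possible.

## Appendix A – Proofs

Parameters described as small or large are chosen in the order stated, and each can be taken rational with polynomially many bits. B-1, B-2 and B-3 refer to Appendix B.

**Lemma A.1.** *(a) $\psi$ is affine on the closure of any interval on which $\varphi>\psi$.*

*(b) If $K\setminus\{\infty\}=[0,a]$ with $a<\infty$, then $e=\varphi-\psi$ satisfies*
$$e(x)=\kappa x^\gamma\big(1+O(x^{-\nu})\big)\qquad(x\to\infty),$$
*with $\kappa,\nu>0$ and rational $\gamma<1$. Here $\gamma<0$ exactly when $\infty\in K$.*

*Proof.* (a) Suppose $\varphi(x)>\psi(x)$. By lower semicontinuity, $\varphi$ lies above the chord of $\psi$ on a small interval around $x$. Replacing $\psi$ by this chord gives a convex minorant of $\varphi$, so $\psi$ equals the chord.

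(b) The expansion follows from B-1. If $\gamma\ge1$, then $\psi(x)+\eta(|x|-M)_+$ is a larger convex minorant for suitable $\eta,M>0$, a contradiction. ∎

### Proof of Theorem 1(i)

We first show that few coefficients need to leave a region where $\varphi$ is convex.

**Lemma A.2.** *Let $K=[0,a]$ with $a<\infty$. There are an algebraic number $A\ge0$ and a constant $k_0$ such that $\varphi$ is convex on $[-A,A]$ and the following holds. For every $\Pi$ and $b$ there is a $u$ with $\Pi u=\Pi b$, $\Theta(u)\le\Theta(b)$, and at most $k_0d$ coordinates outside $[-A,A]$.*

*Proof.* By B-1, cut $(a,\infty)$ at finitely many points into open pieces on which $\varphi$ is convex or concave. Let $(a,a_1)$ be the first piece and $(M,\infty)$ the last, with $a_1\le M$. Let $\mathcal C$ be the union of the concave pieces.

If $\varphi$ is convex on $(a,a_1)$ and $e(a+)=0$, choose a rational $A\in(a,a_1)$. Then $e$ is convex on $[-A,A]$, because it vanishes on $[-a,a]$ and is convex and nonnegative on $[a,A]$. So $\varphi=\psi+e$ is convex there. Otherwise put $A=a$.

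In both cases there is an $\eta>0$ with
$$e\ge\eta\quad\text{on }(A,\infty)\setminus\mathcal C.$$
On compact subsets of $(a,\infty)$ this follows from lower semicontinuity. Near infinity it follows from $\gamma\ge0$. Near $a$, either $A>a$, or $(a,a_1)\subseteq\mathcal C$, or $e(a+)>0$.

Change the signs of columns so that $b\ge0$. Consider the polytope
$$P=\Big\{u\ge0:\ \Pi u=\Pi b,\ \sum_ju_j=\sum_jb_j\Big\}.$$
Among the minimizers of $\Theta$ on $P$, choose $u$ with the largest Euclidean norm.

At most $d+1$ coordinates of $u$ lie in $\mathcal C$. Otherwise some $v\ne0$ supported on them has $\Pi v=0$ and $\sum v_j=0$. By concavity both $u\pm tv$ are minimizers for small $t$, and one of them has a larger norm.

Let $Q=\{j:u_j\in(A,\infty)\setminus\mathcal C\}$, and put $v_j=u_j-a$ for $j\in Q$. Let $v'$ be a vertex of
$$\Big\{v'\ge0:\ \Pi_Qv'=\Pi_Qv,\ \sum v'_j=\sum v_j\Big\}.$$
It has at most $d+1$ nonzero entries. Replacing $u_j$ by $a+v'_j$ on $Q$ keeps us in $P$. It also preserves $\sum\psi(u_j)$, since $\psi$ is affine on $[a,\infty)$. Minimality therefore gives
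$$\eta|Q|\le\sum_{j\in Q}e(u_j)\le\sum_{j:\,v'_j>0}e(a+v'_j).$$

If $e$ is bounded, this gives $|Q|=O(d)$. Suppose that $e$ is unbounded. A convex function that is $o(x)$ is non-increasing, so the last piece must be concave. Hence $v_j\le M$ on $Q$. Since $e(x)=o(x)$, there is a constant $C$ with $e(a+v)\le C+\eta v/(2M)$ for all $v\ge0$. Thus $\eta|Q|\le(d+1)C+\eta|Q|/2$, and again $|Q|=O(d)$. ∎

The remaining coefficients will be described by a price vector in $\mathbb R^d$. Put
$$h(t)=\max_{|x|\le A}\big(tx-\varphi(x)\big).$$
The next lemma uses the familiar device of polynomial approximation on a geometric mesh; compare Yomdin (2008).

**Lemma A.3.** *Given $\Lambda\ge2$ and $\delta\in(0,1]$, one can compute, in time polynomial in $\log(\Lambda/\delta)$, continuous piecewise polynomial functions $\tilde\beta,\tilde h$ on $[-\Lambda,\Lambda]$ with rational data and the following property. For each $t$ there is an $x\in[-A,A]$ with*
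$$|\tilde\beta(t)-x|\le\delta,\qquad|\tilde h(t)-h(t)|\le\delta,\qquad tx-\varphi(x)\ge h(t)-\delta.$$

*Proof.* Let $\beta(t)$ be the smallest maximizer in the definition of $h(t)$. Both functions are semi-algebraic. The function $\beta$ is non-decreasing, and $h$ is convex and $A$-Lipschitz.

Apart from finitely many points, the graph of each lies on a curve $p(t,y)=0$ with $p$ squarefree. Let $\Sigma\subset\mathbb C$ consist of $0$, these exceptional points, the discontinuities of $\beta$, and the zeros of the leading coefficients and discriminants of the two polynomials in $y$. On a disc with real center that avoids $\Sigma$, each function extends holomorphically from the real diameter as a root of its polynomial.

Put $k=\lceil\log_2(\Lambda/\delta)\rceil+C$ for a large constant $C$. Place each real point of $\Sigma$ in the middle third of a *short* rational interval of length $2^{-k}$. Cut the rest of $[-2^k,2^k]$ into $O(k)$ rational intervals, each of length at most a quarter of its distance from $\Sigma$.

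Take such an interval, of length $l$, and let $g$ be $\beta$ or $h$. At complex points within distance $2l$ of the interval, the usual bound on the roots of a polynomial gives $|g|\le2^{O(k)}$. By Cauchy's estimate, $|g^{(D)}|/D!\le2^{O(k)}(2l)^{-D}$ on the interval. Interpolation at $D=O(k)$ equally spaced nodes, including the endpoints, therefore has error at most $2^{-k-1}$.

The Lagrange basis polynomials are bounded by $2^{O(D)}$. So rational node values correct to $O(k)$ bits keep the total error below $2^{-k}$. Use the same value at a shared endpoint, and interpolate linearly across the short intervals. The resulting functions are continuous.

Outside the short intervals take $x=\beta(t)$. On a short interval $[t_-,t_+]$, the value $\tilde\beta(t)$ is within $2^{-k}$ of some $x\in[\beta(t_-),\beta(t_+)]$. By convexity, this $x$ is a maximizer for some $t'\in[t_-,t_+]$. Hence $tx-\varphi(x)\ge h(t)-2A2^{-k}$. The Lipschitz bound gives $|\tilde h(t)-h(t)|\le(A+1)2^{-k}$. ∎

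Put $\tilde c(t)=t\tilde\beta(t)-\tilde h(t)$. The point $x$ of the lemma satisfies
$$|\tilde c(t)-\varphi(x)|\le(\Lambda+2)\delta.\tag{1}$$

**The algorithm.** Factor $\Pi=FV$, where $V$ has $d$ rows and columns $v_j$. Choose $\lambda>0$ small, then $\Lambda$ large, then $\delta$ small. For every set $J$ of at most $k_0d$ indices, consider the following system in the unknowns $p\in\mathbb R^d$ and $(b_j,c_j)_{j\in J}$. Here $t_j$ stands for $p\cdot v_j$, and $b_j$ stands for $\tilde\beta(t_j)$ when $j\notin J$.

$$
\begin{gathered}
|t_j|\le\Lambda\ \ (j\notin J),\qquad c_j=\varphi(b_j)\ \ (j\in J),\\
\sum_{j\in J}c_j+\sum_{j\notin J}\tilde c(t_j)\le c+m\delta,\qquad R^2(b)\ge r-\varepsilon/2.
\end{gathered}\tag{2}
$$

The hyperplanes on which some $t_j$ equals a breakpoint cut $\mathbb R^d$ into $L^{O(d)}$ cells. On each cell, (2) is a Boolean combination of polynomial conditions in $O(d)$ variables, whose number, degrees and coefficient lengths are polynomial in $L$. By B-2, all the systems can be solved in total time $L^{O(d)}$. If none has a solution, report that $(r,c)\notin\Gamma$.

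**A solution of (2) gives an answer.** For $j\notin J$, replace $\tilde\beta(t_j)$ by the point $x$ of Lemma A.3. By (1), the resulting vector costs at most $c+m(\Lambda+3)\delta\le c+\varepsilon$. We can compute its coordinates to within $2\delta$. Move each computed value $2\delta$ toward zero, stopping at zero. By A-1, the rational vector so obtained costs no more. For small $\delta$ its accuracy is at least $r-\varepsilon$.

**If $(r,c)\in\Gamma$, some system has a solution.** Take a witness $b^*$ as in Lemma A.2, and let $J$ index its coordinates outside $[-A,A]$. Keep $b_j=b^*_j$ on $J$, and put $y=\sum_{j\notin J}b_j^*v_j$. Consider the map
$$p\mapsto\lambda^{-1}\Big(y-\sum_{j\notin J}\tilde\beta(p\cdot v_j)v_j\Big)$$
on the ball of radius $2(A+1)\sum_j\|v_j\|/\lambda$. We take $\Lambda$ large enough that $|p\cdot v_j|\le\Lambda$ on this ball. The map is continuous and sends the ball into itself, so Brouwer's theorem gives a fixed point $p$. At that point
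$$\sum_{j\notin J}\tilde c(t_j)=p\cdot y-\lambda\|p\|^2-\sum_{j\notin J}\tilde h(t_j)\le\sum_{j\notin J}\varphi(b^*_j)+m\delta-\lambda\|p\|^2,$$
because $t_jb_j^*-h(t_j)\le\varphi(b_j^*)$. This proves the cost inequality in (2).

By (1), the left side is at least $-m(\Lambda+2)\delta$. Hence $\lambda\|p\|^2\le c+1$ for small $\delta$. The fitted vector $\Pi b$ differs from $\Pi b^*$ by $\lambda Fp$, whose norm is at most $\|F\|\sqrt{\lambda(c+1)}$. For small $\lambda$ this changes $R^2$ by at most $\varepsilon/2$. ∎

### The common form of the reductions

Fix a line $\ell(x)=\ell_0+sx$ below $\varphi$, with $s\ge0$. Call $E=\varphi-\ell\ge0$ the *excess*. We use two facts:
$$E(-x)=E(x)+2sx\quad(x\ge0),\tag{3}$$
$$E(x)\le s(x_0-x)\quad\text{if }0\le x\le x_0\text{ and }E(x_0)=0.\tag{4}$$
The first follows from symmetry and the second from monotonicity. By (4), zeros of $E$ can be replaced by nearby rationals even where $\varphi$ jumps.

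Split the variables into groups. For $j$ in group $i$ write $b_j=z+T_iu_j$, with rational $z$ and $T_i\ne0$. Let $U_i$ be the sum of the $u_j$ in group $i$. A *selection* is a vector $u$ with one entry $1$ in each group and zeros elsewhere. All selections have the same sum $\sigma=\sum b_j$, the same cost $\Theta^*$, and the same total excess $\Delta=\sum E(b_j)$. In each application $\sigma>0$.

**Lemma A.4.** *Fix a rational $r\in(0,1]$. Suppose we are given a rational $\delta>0$ and $d$ rational linear equations in $u$, of which $\sum_iT_i(U_i-1)=0$ is a linear combination. In polynomial time one can construct a Gap instance with $2d+2$ observations, rank at most $d$ and variables of mean zero, such that:*

*1. If a selection solves the equations, then $(r,c)\in\Gamma$.*

*2. If $(r-\varepsilon,c+\varepsilon)\in\Gamma$, then some $u$ satisfies every equation to within $\delta$ and has total excess at most $\Delta+\delta$.*

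*Proof.* Write the equations as $Vb=y$. The equation $\sum b_j=\sigma$ is a linear combination of them, so $y\ne0$. We have
$$\Theta(b)=\sum E(b_j)+m\ell_0+s\sum b_j.$$
So for small $\delta'$, the conditions $\|Vb-y\|\le\delta'$ and $\Theta(b)\le\Theta^*+2\delta'$ imply the conclusion of claim 2. Choose a rational $c\in[\Theta^*,\Theta^*+\delta']$.

We now mirror and pad the data as AGPS and Eilat do. Stack $\Pi=(V;-V;0;0)$ and $Y=(y;-y;M;-M)$, where the rational $M$ satisfies
$$\|y\|^2-\delta'^2/2\le r(\|y\|^2+M^2)\le\|y\|^2.$$
Then
$$R^2(b)=\frac{\|y\|^2-\|Vb-y\|^2}{\|y\|^2+M^2}.$$
Both claims hold with $\varepsilon=\min\{\delta',\ \delta'^2/(2\|y\|^2+2M^2)\}$. ∎

### Proof of Theorem 1(ii)

Take a $k$-SUM instance with lists $(w_{ij})_{j\le N}$ for $i\le k$, and target $\tau$. Use $k$ groups of $N$ variables, a common scale $T_i=T$, and the $k+1$ equations
$$U_i=1\ \ (i\le k),\qquad\sum_{i,j}w_{ij}u_{ij}=\tau.$$
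A selection solves them exactly when it solves the instance.

Let $\ell$ be the line that agrees with $\psi$ on $[a,\infty)$. Lemma A.1 applies with $0\le\gamma<1$. Choose $\eta$ small. By that lemma and (3), we can choose $T\ge1$ so large that, for all $z\in[0,a]$,
$$E(z+T)\le(1+\eta)\kappa T^\gamma,\qquad E(z+Tu)\ge(1-\eta)\kappa T^\gamma|u|^\gamma\quad\text{if }|u|\ge\eta.$$
By (4), choose a rational $z\in[0,a]$ with $kNE(z)\le\eta\kappa$. Then $\Delta\le k(1+2\eta)\kappa T^\gamma$. Take $\delta\le\eta\min(1,\kappa)$.

Let $u$ be as in claim 2 of Lemma A.4. Let $G_i$ index the entries of group $i$ with absolute value at least $\eta$. The bound on the excess gives
$$\sum_i\sum_{j\in G_i}|u_{ij}|^\gamma\le k(1+8\eta).$$
The equation $U_i=1$ gives $\sum_{G_i}|u_{ij}|\ge1-(N+1)\eta$. By subadditivity of $x^\gamma$, the same lower bound holds for $\sum_{G_i}|u_{ij}|^\gamma$. With $\eta'=k(N+9)\eta$, every group therefore satisfies
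$$\sum_{G_i}|u_{ij}|^\gamma\le1+\eta'.$$

Let $\mu$ be the largest absolute value in group $i$. Then
$$1-\eta'\le\sum_{G_i}|u_{ij}|\le\mu^{1-\gamma}(1+\eta'),$$
so $\mu\ge1-O(\eta')$. The other entries of $G_i$ have $\sum|u_{ij}|^\gamma=O(\eta')$, and hence $\sum|u_{ij}|=O(\eta')$. Since $U_i$ is within $\eta$ of $1$, the vector $u$ is within $O(k\eta')$ of a selection in the $\ell_1$ norm.

For small $\eta$, that selection satisfies the last equation with error less than $1$. By integrality it satisfies it exactly. The reduction is polynomial and the rank is at most $k+1$, so B-3 gives both assertions. ∎

### Proof of Theorem 2

Take a Subset Sum instance with positive integers $w_1,\dots,w_N$ and $\tau$, and put $W=\tau+\sum w_i$. Group $i$ has two variables $u_i,u_i'$. Write
$$D_i=u_i+u_i'-1,\qquad\Omega=\sum_iw_iu_i-\tau.$$
For small parameters $\theta$ and $\rho$, we use equations from the following list:

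$$
\begin{aligned}
&\text{(E1)}\quad\textstyle\sum_i(T_i/T_1)D_i=0, &&\text{(E2)}\quad\textstyle\sum_i\theta^iD_i=0,\\
&\text{(E3)}\quad\textstyle\sum_ii\theta^iD_i+\rho\Omega=0, &&\text{(E4)}\quad\textstyle\sum_i\theta^{4i}D_i=0,\\
&\text{(E5)}\quad\textstyle\sum_i\theta^iD_i+\rho\Omega=0.
\end{aligned}
$$

Every system will contain (E1) and one of (E3), (E5). A selection has all $D_i=0$, so it solves the system exactly when it solves the Subset Sum instance. It remains to show that a vector $u$ as in claim 2 of Lemma A.4 yields a solution of the instance.

If (E2) and (E3) hold to within $\xi$, then for every $k\le N$ and either sign,
$$\Big|\sum_i\big(\pm2(i-k)-1\big)\theta^iD_i\Big|\le(2N+3)\xi+2\rho|\Omega|.\tag{5}$$

**Part (a).** The set $K$ has a bounded gap. Let $\ell$ agree with $\psi$ on that gap, and let $Z$ be the zero set of $E$. It is closed, semi-algebraic and disconnected. We have $s>0$, since otherwise monotonicity would force $\varphi=\ell$ throughout the gap. By (3), $Z\subseteq[0,\infty)$.

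By G, at most one component of $Z$ has positive length. So its leftmost or its rightmost component is a single point $z_0$. Let $z_1$ be the nearest other point of $Z$. The set $Z'=(Z-z_0)/(z_1-z_0)$ satisfies
$$\{0,1\}\subseteq Z'\subseteq\{0\}\cup[1,\infty).$$

If $Z$ is finite, use (E1) and (E5), and let $g\in(0,1]$ be a rational lower bound on the distance from $1$ to the rest of $Z'+Z'$. This covers the case in which the graph contains no segment. If $Z$ is infinite, use (E1), (E2) and (E3), and put $g=1$. Set
$$\theta=\frac g{8N^2},\qquad\rho=\frac{g\theta^N}{16(N+1)W},\qquad\xi=\frac{\rho}{4W}.$$

*Rounding to $Z'$.* The minimum of $E$ over $\{|x|\le1/\eta,\ \operatorname{dist}(x,Z)\ge\eta\}$ is a positive semi-algebraic function of $\eta$. By B-1, it exceeds $\eta^q$ for all small $\eta$, where $q\ge1$ is a fixed integer.

Choose $\eta$ small. By (4), choose nonnegative rationals $z\le z_0$ and $z+T\le z_1$, within $\eta$ of these points, so that $\Delta\le\eta^q/2$ when all $T_i=T$. Put $\delta=\eta^q/2$.

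Let $u$ be as in claim 2. Every $E(b_j)$ is at most $\eta^q\le1$, so (3) gives $b_j\ge-1/(2s)$. Then (E1) gives $|b_j|=O(N)$, which is at most $1/\eta$. Hence $b_j$ is within $\eta$ of $Z$, and $u_j$ is within $O(N\eta)$ of $Z'$.

Replace each $u_j$ by a nearest point of $Z'$. For small $\eta$, the equations now hold to within $\xi$. By (E1), $|D_i|\le N$ and $|\Omega|\le(N+1)W$.

*Finite $Z$.* Suppose that $k$ is the first index with $D_k\ne0$. Then
$$\Big|\sum_i\theta^iD_i\Big|\ge g\theta^k-2N\theta^{k+1}\ge g\theta^N/2>\xi+\rho|\Omega|,$$
which contradicts (E5). So every $D_i$ is zero, and $u$ is a selection. Now (E5) gives $|\Omega|<1$, and hence $\Omega=0$.

*Infinite $Z$.* Each $D_i$ is either $-1$ or nonnegative. Suppose that $k$ is the first index with $D_k=-1$, and use (5) with the minus sign. The terms with $i<k$ are nonnegative. The term with $i=k$ equals $\theta^k$. The later terms total at least $-4N^2\theta^{k+1}=-\theta^k/2$. But the right side of (5) is at most $\theta^N/4$, a contradiction.

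Thus all $D_i\ge0$, and (E1) gives $D_i\le\xi$. In each pair, one variable is zero and the other lies in $[1,1+\xi]$. By (E3), $|\Omega|\le2\xi/\rho$. The sum of the $w_i$ with $u_i\ne0$ is therefore within $2\xi/\rho+\xi W<1$ of $\tau$, so it equals $\tau$.

**Part (b).** Let $\ell$ agree with $\psi$ on $[a,\infty)$. By Lemma A.1,
$$E(x)=\kappa x^{-\alpha}\big(1+O(x^{-\nu})\big)$$
with rational $\alpha>0$. Again $s>0$, since otherwise monotonicity would make $\varphi$ constant on $[a,\infty)$.

Use (E1)–(E4). Let $\theta\le1/(C_0N)$ be a power of two such that $\theta^{1/\alpha}$ is also a power of two, where $C_0$ is a large constant. Put
$$\omega_i=\theta^{4i},\qquad T_i=T\omega_i^{-1/\alpha},\qquad\rho=\frac{\theta^N\omega_N}{16W}.$$
Choose $\xi\le\omega_N$ small, then $\eta$ small, then $T$ large, so that for all $z\in[0,a]$ and $u\ge\eta$,
$$1-\eta\le\frac{E(z+T_iu)}{\kappa T^{-\alpha}\omega_iu^{-\alpha}}\le1+\eta.$$
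By (4), choose a rational $z\in[0,a]$ with $NE(z)\le\eta\kappa T^{-\alpha}$. Take $\delta\le\eta\min(1,\kappa T^{-\alpha})$.

*Rounding.* A vector $u$ as in claim 2 has total excess at most $\kappa T^{-\alpha}(\sum\omega_i+3\eta)$, which is at most $1$ for large $T$. By (3), every $b_j\ge-1/(2s)$. For large $T$, every entry of $u$ is therefore at least $-\eta$.

Set all entries below $\eta$ to zero. Let $P_i$ be the sum of the $(-\alpha)$-th powers of the nonzero entries in pair $i$. For small $\eta$, the new vector $u\ge0$ satisfies (E2)–(E4) to within $\xi$, and
$$\sum_i\omega_iP_i\le\sum_i\omega_i+\xi.$$
By (E4) its entries are at most $1/\omega_N$, so $|\Omega|\le W/\omega_N$. Put $H_i=P_i-1+\alpha D_i$. Adding $\alpha$ times (E4) to the last display gives
$$\sum_i\omega_iH_i\le(1+\alpha)\xi.\tag{6}$$

*The terms $H_i$.* The function $f(U)=U^{-\alpha}-1+\alpha(U-1)$ is nonnegative on $(0,\infty)$. It has a nondegenerate zero at $1$ and tends to infinity at both ends. Hence there is a constant $C$ with the following properties.

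- A pair with both entries zero has $H_i=-(1+\alpha)$.
- Any other pair has $H_i\ge f(U_i)\ge0$. If moreover $H_i\le1/C$, then $|D_i|\le C\sqrt{H_i}$.
- A pair with two nonzero entries has $H_i\ge f(U_i)+U_i^{-\alpha}>1/C$.

*No pair is zero.* Suppose that $k$ is the first pair with both entries zero. By (6),
$$\sum_{i<k}\omega_iH_i\le3(1+\alpha)\omega_k.$$
So $|D_i|\le C'\theta^{2(k-i)}$ for $i<k$, where $C'$ is a constant independent of $C_0$.

Use (5) with the plus sign. The term with $i=k$ equals $\theta^k$. The earlier terms total at least $-4NC'\theta^{k+1}$. The later terms have positive coefficients and $D_i\ge-1$, so they total at least $-4N\theta^{k+1}$. For large $C_0$, the whole sum is at least $\theta^k/2$. For small $\xi$, the right side of (5) is at most $\theta^N/4$. This is a contradiction.

*Conclusion.* All $H_i$ are now nonnegative, so (6) gives $H_i\le(1+\alpha)\xi/\omega_N$. For small $\xi$, each pair has exactly one nonzero entry. That entry is within $\xi'=C\sqrt{(1+\alpha)\xi/\omega_N}$ of $1$. By (E3), the sum of the $w_i$ with $u_i\ne0$ is within $(\xi+\xi')/\rho+\xi'W$ of $\tau$. This is less than $1$ for small $\xi$, so the sum equals $\tau$.

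Each system has at most four equations, so Lemma A.4 produces at most ten observations. ∎

### Proof of Proposition 4

We combine the knapsack rounding of Ibarra and Kim (1975) with a basis of maximum volume. Discard zero columns, and let $b$ be a witness.

**Bounding the witness.** After changing signs so that $b\ge0$, write $b$ as a convex combination of vertices of $\{u\ge0:\Pi u=\Pi b\}$ plus a nonnegative vector in $\ker\Pi$. Dropping the latter cannot raise the cost. By Cramer's rule, we may thus assume that $\|b\|_\infty\le B=2^{\mathrm{poly}(L)}$. Enlarge $B$ and set the entries of absolute value below $1/B$ to zero, so that still $R^2(b)\ge r-\varepsilon/2$. The case $b=0$ can be tested directly.

**Guessing a basis.** Put $\eta=\varepsilon/8$. Among the vectors $b_jX_j$, take a basis $J$ of their span with maximum volume. Every $b_jX_j$ has coordinates of absolute value at most $1$ in this basis. Guess $J$ and rationals $g_i$ with $g_i\le|b_i|\le(1+\eta)g_i$ for $i\in J$. There are $(L/\varepsilon)^{O(d)}$ guesses.

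Give coefficient zero to the columns outside the span. For each remaining $j\notin J$, let $q_j$ be the coordinate vector of $X_j$ in the basis $(g_iX_i)_{i\in J}$. Then $\|b_jq_j\|_\infty\le2$.

**The other coefficients.** Put $\zeta=\eta/(2m)$. Allow as the $j$-th coefficient $b'_j$ any multiple of $\zeta/\|q_j\|_\infty$ of absolute value at most $2/\|q_j\|_\infty$. For each value of the integer vector $\sum_j\lfloor b'_jq_j/\zeta\rfloor$, dynamic programming finds an allowed $b'$ whose cost is minimal to within $\varepsilon/2$. There are $(m/\varepsilon)^{O(d)}$ such values.

Rounding the witness toward zero gives an allowed vector. The $b'$ stored for its value satisfies
$$\sum_{j\notin J}\varphi(b'_j)\le\sum_{j\notin J}\varphi(b_j)+\varepsilon/2,\qquad\Big\|\sum_{j\notin J}(b_j-b'_j)q_j\Big\|_\infty\le\eta.$$

**Repairing the fit.** Multiply each stored $b'$ by $\theta=1/(1+2\eta)$. Then choose the coefficients $u_i$ on $J$ to maximize $R^2$ subject to $|u_i|\le g_i$. This is a convex quadratic program.

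For the correct guess and value, the fit $\theta\Pi b$ is attainable, because it requires only $|u_i|\le\theta(|b_i|+\eta g_i)\le g_i$. The candidate costs at most $c+\varepsilon/2$. Since $R^2$ is concave and $R^2(0)=0$, its accuracy is at least $\theta R^2(b)\ge r-\varepsilon$.

Output any candidate whose accuracy is at least $r-\varepsilon$ and whose cost, computed to within $\varepsilon/4$, is at most $c+3\varepsilon/4$. If there is none, then $(r,c)\notin\Gamma$. ∎

## Appendix B – Standard tools

**B-1. Semi-algebraic functions** (Bochnak, Coste and Roy 1998; Basu, Pollack and Roy 2006). Sets and functions defined from $\varphi$ by first-order formulas are semi-algebraic. This includes $\psi$, $h$, $\beta$ and $Z$. A semi-algebraic subset of $\mathbb R$ is a finite union of points and intervals.

A semi-algebraic function of one variable has its graph on an algebraic curve. Outside finitely many algebraic points it is analytic, and convex or concave on each remaining interval. Unless it is eventually zero, it equals $\kappa x^\gamma(1+O(x^{-\nu}))$ at infinity, with $\kappa\ne0$, $\nu>0$ and $\gamma$ rational. The substitution $x\mapsto1/x$ gives the corresponding statement at zero. For a fixed function, values at rational points can be computed to any number of bits in polynomial time.

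**B-2. Polynomial systems in few variables** (Renegar 1992; Basu, Pollack and Roy 2006, Chapter 13). Consider a Boolean combination of sign conditions on $s$ polynomials of degree at most $D$ in $k$ variables, with integer coefficients of at most $\tau$ bits. In time $(sD)^{O(k)}\mathrm{poly}(\tau,t)$ one can decide whether it has a real solution and, if so, approximate one to $t$ bits.

**B-3. Hard problems.** Subset Sum is NP-hard (Karp 1972). In $k$-SUM one must pick one integer from each of $k$ lists of length $N$ so as to reach a given sum. With lists $\{0,w_i\}$ and unrestricted $k$, it contains Subset Sum. ETH states that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$. It implies that $k$-SUM has no $f(k)N^{o(k)}$ algorithm, even for integers of $O(k\log N)$ bits (Pătraşcu and Williams 2010).
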